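# Sharp Running Time Analysis of the (1+1)-ES with Fixed Isotropic Mutation on the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Qian and Tang showed that the (1+1)-ES with uniform or Gaussian mutation of constant step size needs $\Omega(e^{cn})$ generations to halve the approximation error on the $n$-dimensional sphere function. In this paper, we determine this expected time up to a factor $1+o(1)$, together with a limiting Gamma distribution. Both follow from a general result: for every fixed isotropic log-concave mutation, whatever its scale, the integral of the reciprocal progress rate is asymptotically equal to the expected halving time. We then optimize over all fixed isotropic mutations. The least expected time to reduce the error by a factor $e^L$ is $(2+o(1))nL^2$ as $n,L\to\infty$, and the lower bound holds for every acceptance rule.

**Keywords:** Running time analysis · Continuous optimization · Evolution strategies · Drift analysis

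## 1 Introduction

Evolution strategies (ES) are randomized heuristics for continuous black-box optimization, and their performance depends heavily on the step size. To measure what step-size adaptation achieves, one needs the running time both with and without it. The usual test case is the (1+1)-ES on the sphere function, started at distance $R$ from the optimum and stopped at distance $a<R$. We write $L=\ln(R/a)$.

The adaptive case is well studied. Jägersküpper [9] proved that isotropic mutations need $\Omega(n)$ generations to halve the error, and that Gaussian mutation with the 1/5-rule attains this order. Akimoto et al. [3] obtained the expected time $\Theta(nL)$ for a suitable initial step size. There are extensions to uniform mutation [2, 10] and to smooth strongly convex functions [13].

Less is known without adaptation. For uniform mutation inside a hypersphere of constant radius, Agapie et al. [1] bounded the time between $\Omega(n)$ and an exponential. Jiang, Qian and Tang [10] raised the lower bound to $\Omega(e^{cn})$, for both uniform and Gaussian mutation, but their exponents are not tight. Fixed distributions that mix many scales can reach the target in $O(L^2)$ steps in fixed dimension [14, 16]. Dietzfelbinger et al. [6] proved that this order is optimal for a one-dimensional model. In higher dimension, the general lower bounds that we know of are linear in $L$ [3, 9, 17].

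In this paper, we first bound the running time of every fixed isotropic mutation from both sides by integrals of the reciprocal progress rate (Theorem 1). For log-concave mutations, we show that this integral is asymptotically exact when $n\to\infty$ and $nL\to\infty$ (Theorem 2).

Second, we replace the two lower bounds of [10] by asymptotic equalities and limit laws (Theorems 3 and 4). Let $R$ and the step size be constant, and let $T$ be the halving time. For uniform mutation of radius $r=sR$,

$$
E(T)\sim\begin{cases}\sqrt{\dfrac{\pi n}{2}}\;\dfrac{1-2s^2}{s}\,(1-s^2)^{-(n+1)/2}, & s<1/\sqrt2,\\[2mm] 2^{n/2+1}, & s=1/\sqrt2,\\[1mm] (2s)^n, & s>1/\sqrt2.\end{cases}\tag{1}
$$

For Gaussian mutation with standard deviation $\sigma$,

$$
E(T)\sim\Gamma\!\left(\tfrac n2+1\right)\left(\frac{8\sigma^2}{R^2}\right)^{n/2}e^{R^2/(4\sigma^2)}.\tag{2}
$$

Third, we prove that every fixed isotropic mutation needs $(2-O(n^{-1/2}))nL^2$ generations in expectation, under any acceptance rule (Theorem 5). On the sphere function, a log-uniform step length attains this bound as $n,L\to\infty$ (Theorem 6).

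Section 2 gives the setting and the tools. Section 3 analyzes a given mutation operator, Section 4 finds the asymptotically best one, and Section 5 concludes.

## 2 Preliminaries

This section describes the problem, the algorithm and the tools used in the proofs.

### 2.1 Problem

The task is to minimize the sphere function $f(\xi)=|\xi|$ on $\mathbb R^n$, where $n\ge2$. We fix a unit vector $\mathbf e$ and put $k=(n-1)/2$. The relation $A\sim B$ means $A/B\to1$ as $n\to\infty$.

### 2.2 (1+1)-ES with Fixed Mutation

A *fixed isotropic mutation* is a vector $m=\ell U$, where $U$ is uniform on the unit sphere and the length $\ell>0$ is independent of $U$. The law $\nu$ of $\ell$ may depend on $n$, $R$ and $a$, but it is the same in every generation. The algorithm runs as follows.

*Initialization:* Choose $\xi_0$ with $|\xi_0|=R$.

*Mutation:* Let $\xi'=\xi_t+m$, with a fresh copy of $m$.

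*Selection:* If $|\xi'|\le|\xi_t|$, the step is a *success* and $\xi_{t+1}=\xi'$. Otherwise $\xi_{t+1}=\xi_t$.

*Stopping criterion:* $|\xi_t|\le a$.

The mutation is *unimodal* if it has a density $g(|m|)$ with $g$ nonincreasing. It is *log-concave* if, in addition, $g$ is log-concave. Uniform mutation inside a hypersphere and Gaussian mutation are both log-concave.

### 2.3 Analysis Tools

**First Hitting Time.** By isotropy, $D_t=|\xi_t|$ is a Markov chain. We write $T_y=\min\{t\mid D_t\le y\}$ and $T=T_a$.

**Progress Rate.** For $0<y\le x$, let

$$
Q(x,y)=P(|x\mathbf e+m|\le y),\qquad p(x)=Q(x,x),
$$

$$
\Delta(x)=E(x-|x\mathbf e+m|)_+=\int_0^xQ(x,y)\,dy .
$$

Thus $p$ is the success probability and $\Delta$ is the progress rate. By the triangle inequality, $\Delta$ is nondecreasing. We define

$$
H(y)=\int_y^R\frac{dx}{\Delta(x)}\in[0,\infty],
$$

with $H(y)=0$ for $y\ge R$.

For a unimodal mutation, $\Delta$ is positive, and

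$$
p(x)=x^n\!\int_{|z|\le1}\!g(x|z-\mathbf e|)\,dz,\qquad \Delta(x)=x^{n+1}\!\int(1-|z|)_+\,g(x|z-\mathbf e|)\,dz .
$$

Hence, in the unimodal case,

$$
p(x)/x^n\ \text{ and }\ \Delta(x)/x^{n+1}\ \text{ are nonincreasing.}\tag{3}
$$

**Spherical Caps.** The variable $\theta=-\langle U,\mathbf e\rangle$ has density $c_n(1-\theta^2)^{k-1}$ on $(-1,1)$, where $c_n\sim\sqrt{n/2\pi}$. Let $S(s)=P(\theta\ge s)$. Since $|x\mathbf e+m|^2=x^2-2x\ell\theta+\ell^2$,

$$
Q(x,y)=\int S\!\left(\frac{x^2-y^2+\ell^2}{2x\ell}\right)\nu(d\ell).\tag{4}
$$

For $0<s<1$, integration by parts gives

$$
S(s)\le \frac{c_n(1-s^2)^k}{2ks}\le S(s)\left(1+\frac1{2ks^2}\right).
$$

Therefore

$$
\frac{(n-1)s}{1-s^2}\le-\frac{S'(s)}{S(s)}\le\frac{(n-1)s+1/s}{1-s^2},\tag{5}
$$

and, for fixed $s$,

$$
S(s)\sim\frac{(1-s^2)^{(n-1)/2}}{s\sqrt{2\pi n}}.\tag{6}
$$

We use three known results.

- *Additive drift* [7, 9]. Let $X_t$ be bounded up to a stopping time $T$. If the conditional expectation of $X_t-X_{t+1}$ is at least 1 for $t<T$, then $T<\infty$ a.s. and $E(T)\le X_0-E(X_T)$. If it is at most 1 and $T<\infty$ a.s., then $E(T)\ge X_0-E(X_T)$.
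- *Prékopa's theorem* [15]. Marginals of a log-concave function are log-concave.
- *A moment inequality* (see [4]). If $\ell>0$ has a density equal to $\ell^{n-1}$ times a log-concave function, then $\mathrm{Var}(\ell)\le E(\ell)^2/n$.

## 3 Running Time of the (1+1)-ES with a Given Mutation

We treat arbitrary isotropic mutations in Theorem 1 and log-concave ones in Theorem 2. Theorems 3 and 4 then evaluate the result for the two operators of [10].

### 3.1 Isotropic Mutation

The first lemma shows that, for every length distribution, a level is typically crossed with a relative overshoot of only $O(1/n)$.

**Lemma 1.** For $0<z\le y\le x$, we have $Q(x,z)\le(z/y)^kQ(x,y)$. Consequently, for $z\le y\le R$,

$$
P(T_y<\infty,\ D_{T_y}\le z)\le(z/y)^k.
$$

**Proof.** By (4), it suffices to treat a fixed $\ell$. Let $s=(x^2-y^2+\ell^2)/(2x\ell)>0$. The value $S(s)$ vanishes for $y\le|x-\ell|$. For larger $y$ we have $s<1$ and $y^2=(x-\ell s)^2+\ell^2(1-s^2)$, so $\ell^2(1-s^2)\le\min\{\ell^2,y^2\}$. By (5),

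$$
\frac{d\ln S(s)}{d\ln y}\ge\frac{2ks}{1-s^2}\cdot\frac{y^2}{x\ell}\ge k\,\frac{(x^2-y^2+\ell^2)\,y^2}{x^2\min\{\ell^2,y^2\}}\ge k .
$$

The last step is checked separately for $\ell\ge y$ and $\ell\le y$. This proves the first claim.

The second claim is trivial for $y=R$. For $y<R$, the probability equals

$$
\sum_tE\big(1_{\{t<T_y\}}Q(D_t,z)\big)\le (z/y)^k\sum_tE\big(1_{\{t<T_y\}}Q(D_t,y)\big)\le(z/y)^k.\qquad\square
$$

The upper bound below is the variable drift argument of [11, 12] with a term for the overshoot. Matching lower bounds are known for some discrete processes, such as the (1+1) EA on OneMax [8]. Here the lower bound needs no assumption on $\nu$.

**Theorem 1.** For the (1+1)-ES minimizing the sphere function with any fixed isotropic mutation, and for any $\delta>0$,

$$
c(\delta)\,H(ae^\delta)\le E(T)\le H(a)+\frac{2a}{(n+1)\Delta(a)},\tag{7}
$$

where

$$
c(\delta)=\frac1\delta\int_{e^{-\delta}}^1(1-z^k)\,dz\ \ge\ 1-\frac\delta2-\frac2{(n+1)\delta}.
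$$

If the mutation is unimodal and $(R/a)^n\ge e^2$, then $H(a)/50\le E(T)\le4H(a)$.

**Proof.** *Upper bound.* We may assume $\Delta(a)>0$. For $x\ge0$, let

$$
G(x)=\int_a^x\frac{dy}{\Delta(\max\{y,a\})}.
$$

If $D_t=x>a$, the monotonicity of $\Delta$ gives $G(x)-G(D_{t+1})\ge(x-D_{t+1})/\Delta(x)$, which has expectation 1. By additive drift, $E(T)\le H(a)+E(a-D_T)/\Delta(a)$. By Lemma 1,

$$
E(a-D_T)\le\int_0^a(z/a)^k\,dz=\frac{2a}{n+1}.
$$

*Lower bound.* We may assume $E(T)<\infty$. For $y\in[ae^\delta,R]$, put $y'=ye^{-\delta}$. Let $N_y=T_{y'}-T_y$ be the number of generations with $D_t\in(y',y]$. Each of them has expected progress at most $\Delta(y)$. Hence, by Lemma 1,

$$
\Delta(y)E(N_y)\ge E(D_{T_y}-D_{T_{y'}})\ge\int_{y'}^yP(D_{T_y}>z)\,dz\ge y\,\delta\,c(\delta).
$$

Only generations $t<T$ are counted, and each is counted for a set of $y$ of measure at most $\delta$ under $dy/y$. Thus

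$$
\delta E(T)\ge\int_{ae^\delta}^RE(N_y)\frac{dy}y\ge\delta\,c(\delta)H(ae^\delta).
$$

The estimate of $c(\delta)$ follows from $1-e^{-\delta}\ge\delta-\delta^2/2$ and $\int_0^1z^k\,dz=2/(n+1)$.

*Unimodal case.* By (3), $H(a)\ge(1-e^{-2})a/(n\Delta(a))$, so (7) gives $E(T)\le4H(a)$. Also by (3), the integral of $1/\Delta$ over $[a,ae^{1/n}]$ is at most $e$ times its integral over $[ae^{1/n},ae^{2/n}]$. So $H(a)\le(1+e)H(ae^{1/n})$. Since $k/n\ge1/4$,

$$
c(1/n)\ge\int_0^1(1-e^{-u/4})e^{-u/2}\,du>0.08 .
$$

Finally, $0.08/(1+e)>1/50$. $\square$

### 3.2 Log-Concave Mutation

When the running time is exponential, changing $a$ by a factor $e^{O(1/n)}$ changes it by a constant factor. An asymptotic equality therefore requires a closer look at the last few successes. Let $\lambda(x)$ be the mean of $\ell$ conditioned on a success from distance $x$.

**Lemma 2.** For a log-concave mutation and $n\ge3$, we have $\lambda(x)\le\sqrt2\,x$, and the conditional variance of $\ell$ is at most $\lambda(x)^2/n$. Moreover, $\Delta$ is log-concave.

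**Proof.** The conditional density of $\ell$ is proportional to $\ell^{n-1}g(\ell)S(\ell/2x)$. For $n\ge3$, $S$ is the tail of a log-concave density and is thus log-concave. The moment inequality gives the variance bound.

Since $g$ is nonincreasing, the conditional mean is at most the one obtained with $g$ replaced by a constant. In that case the offspring is uniform in the ball of radius $x$, and $\ell^2$ has mean $x^2+x^2n/(n+2)\le2x^2$.

Finally, $g(|z|)(x-|x\mathbf e+z|)_+$ is log-concave in $(x,z)$, and $\Delta$ is its marginal. $\square$

**Theorem 2.** For each $n$, let the (1+1)-ES minimize the sphere function with a fixed isotropic log-concave mutation. The mutation, $R$ and $a$ may depend on $n$ arbitrarily, subject to $(R/a)^n\to\infty$.

1. We have $E(T)\sim H(a)$.
2. Suppose also that $R/a$ is bounded and $\lambda(a)/a\to b>0$, and let $\alpha=2/b^2$. Then $E(T)\sim\alpha/p(a)$, and $p(a)T$ converges in distribution to the Gamma law with shape $\alpha$ and scale 1.

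The limit process in Step 2 below is an instance of hesitant adaptive search [5]. The Poisson structure of its improvements is familiar from pure adaptive search [18].

**Proof.** By scaling, let $a=1$. Write $p=p(1)$, $\lambda=\lambda(1)$ and $x_w=e^{w/n}$. For every fixed $w$, we have $x_w<R$ for large $n$. By Lemma 2, we may pass to subsequences and assume $\lambda\to b\in[0,\sqrt2]$.

**Case $b=0$.** By Lemma 2 and Chebyshev's inequality, $\nu([\lambda/2,2\lambda])\ge p/2$ for large $n$. Fix $\eta\in(0,1)$. Consider a step from distance $1/2$ with $\ell\in[\lambda/2,2\lambda]$ and $\theta\ge\eta$. For large $n$, its progress is at least $\ell\theta-\ell^2\ge\lambda\eta/4$. Hence $\Delta(1/2)\ge p\lambda\eta S(\eta)/8$.

On the other hand, the progress of a step is at most its length, so $\Delta(1)\le p\lambda$. By (6),

$$
\limsup_{n}\frac1n\ln\frac{\Delta(1)}{\Delta(1/2)}\le-\frac12\ln(1-\eta^2).
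$$

As $\eta$ is arbitrary, the logarithm on the left is $o(n)$. Since $\Delta$ is log-concave, for each fixed $K>0$,

$$
0\le\ln\frac{\Delta(x_K)}{\Delta(1)}\le2(x_K-1)\ln\frac{\Delta(1)}{\Delta(1/2)}\to0 .
$$

It follows that $H(1)-H(x_K)\sim K/(n\Delta(1))$. This holds for every $K$, so $1/(n\Delta(1))=o(H(1))$, and hence $H(x_K)\sim H(1)$. Theorem 1 with $\delta=K/n$ gives

$$
1-2/K-o(1)\le E(T)/H(1)\le1+o(1).
$$

Letting $K\to\infty$ proves statement 1.

**Case $b>0$.** Put

$$
\beta=\frac2{4-b^2},\qquad\gamma=\frac{b^2}{4-b^2},\qquad\alpha=\frac\beta\gamma=\frac{2}{b^2}\ge1 .
$$

By Lemma 2, the length of a successful step from distance 1 tends to $b$ in probability. In particular, $p\le(1+o(1))S(b/4)\to0$.

*Step 1: transitions near the target.* Let $0\le w_n\le K$ and $v_n\le w_n$, with $w_n\to w$ and $v_n\to v\in\mathbb R$. We claim that

$$
Q(x_{w_n},x_{v_n})/p\to e^{\gamma w-\beta(w-v)}.\tag{8}
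$$

We have $p(x_K)\le e^Kp$ by (3), and $S(\ell/2x_K)\ge S(\ell/2)$. So the law of a successful length from $x_K$ gives each neighborhood of $b$ mass at least $e^{-K}-o(1)$. Its variance tends to 0 by Lemma 2, so it too concentrates at $b$.

The integrand in (4) is at most $S(\ell/2x_K)$. Therefore the lengths outside any fixed neighborhood of $b$ contribute $o(p)$ to $Q(x_{w_n},x_{v_n})$.

Uniformly for $\ell$ in a small neighborhood of $b$, the argument of $S$ in (4) equals

$$
\frac\ell2+\frac1n\left(\frac{w-v}\ell-\frac{w\ell}2\right)+o(1/n).
$$

By (5), the integrand divided by $S(\ell/2)$ converges uniformly there to

$$
\exp\!\left(\frac{\ell^2w-2(w-v)}{4-\ell^2}\right).
$$

Shrinking the neighborhood proves (8). Since the sequences were arbitrary, the convergence is locally uniform.

Next, $n\Delta(x_w)=\int_0^\infty x_{w-z}\,Q(x_w,x_{w-z})\,dz$, and Lemma 1 gives $Q(x_w,x_{w-z})\le p(x_w)e^{-z/4}$. By dominated convergence, uniformly in $w\in[0,K]$,

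$$
\frac{n\Delta(x_w)}p\to\frac{e^{\gamma w}}\beta .\tag{9}
$$

Integrating the reciprocal gives

$$
p\big(H(1)-H(x_K)\big)\to\alpha(1-e^{-\gamma K}).\tag{10}
$$

*Step 2: the final phase.* Start the chain at $x_{w_n}$, where $0<w_n\le K$ and $w_n\to w$, and follow $W=n\ln D$. At position $u$, the holding time is geometric with parameter $p(x_u)$ and is independent of the next position.

By (8), $p$ times the holding time converges to an exponential variable of mean $e^{-\gamma u}$, and the downward jump converges to an exponential variable of rate $\beta$. Both limits hold along every convergent sequence of positions in $[0,K]$. By induction, any finite number of jumps and rescaled holding times before the target converge jointly.

In the limit, the positions after the first form a Poisson process of rate $\beta$ below $w$. Almost surely, finitely many of them are positive and none equals 0. Hence $pT$ converges in distribution to the sum $Y_w$ of the holding times at $w$ and at the Poisson points in $(0,w)$. For $z\ge0$,

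$$
E(e^{-zY_w})=\frac{1}{1+ze^{-\gamma w}}\exp\left(-\beta\int_0^w\frac{ze^{-\gamma u}}{1+ze^{-\gamma u}}\,du\right)=\frac{(1+ze^{-\gamma w})^{\alpha-1}}{(1+z)^\alpha}.\tag{11}
$$

In particular, $E(Y_w)=\alpha-(\alpha-1)e^{-\gamma w}$.

By (8), there is a constant $c_K>0$ such that, for large $n$, each generation with $W\in(0,K]$ reaches the target with probability at least $c_Kp$. So $pT$ is uniformly integrable, and its mean converges as well. By compactness, the mean and the Laplace transform at each $z$ converge uniformly over starting positions in $(0,K]$.

Now start from $R$, and let $\tau=T_{x_K}$. By Lemma 1, $W_\tau\in(K/2,K]$ with probability at least $1-e^{-K/8}$. The strong Markov property gives

$$
\limsup_n\big|pE(T-\tau)-\alpha\big|\le\alpha\big(e^{-K/8}+e^{-\gamma K/2}\big).\tag{12}
$$

In the same way, (11) gives

$$
\lim_{K\to\infty}\limsup_n\big|E(e^{-zp(T-\tau)})-(1+z)^{-\alpha}\big|=0.\tag{13}
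$$

*Step 3: statement 1.* Let $K>2$ and $h_n=pH(1)$. By (10), $\liminf h_n\ge\alpha$. Apply Theorem 1 with target $x_K$ and $\delta=K/n$, and insert (9) and (10). This yields

$$
\left(1-\frac2K\right)(h_n-\alpha)-o(h_n)\le pE(\tau)\le h_n-\alpha+(\alpha+2\beta)e^{-\gamma K}+o(1).\tag{14}
$$

Adding (12) and letting $K\to\infty$ gives $pE(T)/h_n\to1$.

*Step 4: statement 2.* Let $R\le\bar R$ and $A=[b/2,3/2]$. For $x\in[1,R]$,

$$
\Delta(x)\ge x(1-e^{-1/n})\,Q(x,xe^{-1/n})\ge\frac1{2n}\int_AS(s_\ell(x))\,\nu(d\ell),
$$

where

$$
s_\ell(x)=\frac\ell{2x}+\frac{x(1-e^{-2/n})}{2\ell}.
$$

For large $n$ and $\ell\in A$, we have $b/(4\bar R)\le s_\ell(x)<1$ and $s_\ell'(x)\le-b/(8\bar R^2)$. By (5), the derivative of $\ln S(s_\ell(x))$ is then at least a positive constant times $n$. At $x=1$, the integral over $A$ is $(e^{-\beta}+o(1))p$ by Step 1. Thus, for a constant $c>0$ and large $n$,

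$$
\Delta(x)\ge\frac{cp}n\,e^{cn(x-1)}\quad\text{on }[1,R],\qquad\text{so}\qquad pH(x_K)\le c^{-2}e^{-cK}.
$$

With (10), this gives $h_n\to\alpha$, and hence $E(T)\sim\alpha/p$. By (14), $\limsup_npE(\tau)\to0$ as $K\to\infty$. So (13) implies $E(e^{-zpT})\to(1+z)^{-\alpha}$, which is the Laplace transform of the stated Gamma law. $\square$

### 3.3 Uniform Mutation Inside a Hypersphere

The proof in [10] bounds the progress at the initial distance. With $s=r/R$, its exponential base is $(1-s^2/4)^{-1/2}$ for $s\le1$ and $s$ for $s>1$. The true base is strictly larger for every $s$.

**Theorem 3.** Let $R$ and $r=sR$ be positive constants, and let $a=R/2$. For the (1+1)-ES minimizing the sphere function with mutation uniform inside the hypersphere of radius $r$, $E(T)$ satisfies (1). Moreover, $T/E(T)$ converges in distribution to the Gamma law with mean 1 and shape $\max\{1,1/(2s^2)\}$.

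**Proof.** We compute $p(a)$ and $b$, and apply Theorem 2.

1. *$s<1/\sqrt2$.* Write $\ell=re^{-z/n}$, so that $z$ is a standard exponential variable. Then
$$
p(a)=\int_0^\infty e^{-z}S(se^{-z/n})\,dz .
$$
Let $\gamma=s^2/(1-s^2)<1$. By (5), the ratio $S(se^{-z/n})/S(s)$ tends to $e^{\gamma z}$. It is also at most $e^{\gamma_nz}$, where
$$
\gamma_n=\frac{(n-1)s^2+1}{n(1-s^2)}\to\gamma .
$$
By dominated convergence and (6),
$$
p(a)\sim\frac{S(s)}{1-\gamma}\sim\frac{(1-s^2)^{(n+1)/2}}{s(1-2s^2)\sqrt{2\pi n}} .
$$
The same domination shows that $z$ is tight conditioned on success. Hence $\lambda(a)\to r$, $b=2s$ and $\alpha=1/(2s^2)$.

2. *$s\ge1/\sqrt2$.* Let $V$ be uniform in the ball of radius $a$ around the optimum. Then $p(a)=(a/r)^nP(|V-a\mathbf e|\le r)$, and
$$
|V-a\mathbf e|^2=2a^2-2a\langle V,\mathbf e\rangle-(a^2-|V|^2).\tag{15}
$$
Here $\sqrt n\langle V,\mathbf e\rangle/a$ is asymptotically standard normal, and $a^2-|V|^2$ is $O(1/n)$ in probability. So $P(|V-a\mathbf e|\le r)$ tends to $1/2$ if $s=1/\sqrt2$, and to 1 if $s>1/\sqrt2$. A successful length is distributed as $|V-a\mathbf e|$ conditioned on this event. Hence $b=\sqrt2$ and $\alpha=1$.

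In each case, $\alpha/p(a)$ is asymptotic to the expression in (1). $\square$

### 3.4 Gaussian Mutation

For $\sigma=1$, the proof in [10] gives the lower bound $2^{n/2-1}R^{-n}\Gamma(n/2+1)$. The true value is asymptotically $2^{n+1}e^{R^2/4}$ times larger.

**Theorem 4.** Let $R$ and $\sigma$ be positive constants, and let $a=R/2$. For the (1+1)-ES minimizing the sphere function with mutation $N(0,\sigma^2I)$, $E(T)$ satisfies (2). Moreover, $T/E(T)$ converges in distribution to the exponential law with mean 1.

**Proof.** With $V$ as above,

$$
p(a)=\frac{(a^2/2\sigma^2)^{n/2}}{\Gamma(n/2+1)}\;E\!\left(e^{-|V-a\mathbf e|^2/(2\sigma^2)}\right).
$$

By (15), the expectation tends to $e^{-a^2/\sigma^2}$. The law of a successful offspring has a density with respect to the law of $V$ that is bounded uniformly in $n$. So $b=\sqrt2$ and $\alpha=1$, and Theorem 2 gives both claims. $\square$

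## 4 On the Effectiveness of the Best Fixed Mutation

The large running times above come from a poorly chosen scale. We now ask how fast any fixed isotropic mutation can be.

For the lower bound, we allow an arbitrary *acceptance rule*: $\xi_{t+1}\in\{\xi_t,\xi'\}$ may depend on the history, on $\xi'$ and on independent randomness. This covers the (1+1)-ES on every objective function, with $T$ the time to come within distance $a$ of the origin.

As in Dietzfelbinger et al. [6], the potential integrates the reciprocal of an exponentially smoothed step distribution. We smooth on one side only and at a rate of order $\sqrt n$, which preserves the leading constant.

**Theorem 5.** There are constants $C_n>0$ for $n\ge2$, with $C_n\ge(2-O(n^{-1/2}))n$, such that every fixed isotropic mutation and every acceptance rule satisfy

$$
E(T)\ge C_n\ln^2(R/a)\qquad\text{for all }0<a<R .
$$

**Proof.** Let $\kappa=\sqrt n/2$. For a parent at distance $e^w$ and a step of length $\ell=e^{w+\zeta}$, the logarithm of the distance decreases by at most

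$$
J_\theta(\zeta)=\left(-\tfrac12\ln(1-2\theta e^\zeta+e^{2\zeta})\right)_+ .
$$

This vanishes for $\theta\le0$. For $0<\theta<1$, it increases from 0 to $J^*_\theta=-\frac12\ln(1-\theta^2)$ and then decreases to 0. Moreover,

$$
\int_{\mathbb R}J_\theta(\zeta)\,d\zeta=\arcsin^2\theta .
$$

Indeed, both sides vanish at $\theta=0$, and the derivative of the left side in $\theta$ is

$$
\int_0^{2\theta}\frac{du}{1-2\theta u+u^2}=\frac{2\arcsin\theta}{\sqrt{1-\theta^2}}.
$$

Define $\varphi_\theta=(e^{\kappa J_\theta}-1)/\kappa$ and

$$
\Phi_\theta(\zeta)=\varphi_\theta(\zeta)+\int_{-\infty}^\zeta e^{-\kappa(\zeta-\omega)}\big(-\varphi_\theta'(\omega)\big)_+\,d\omega .
$$

Then $\Phi_\theta\ge\varphi_\theta$. The function $e^{\kappa\zeta}\Phi_\theta(\zeta)$ is nondecreasing, since its derivative is $e^{\kappa\zeta}\big(\kappa\varphi_\theta+(\varphi'_\theta)_+\big)$ almost everywhere. As $\varphi_\theta$ is unimodal,

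$$
\int\Phi_\theta=\int\varphi_\theta+\frac{\max\varphi_\theta}{\kappa}.
$$

Using $\varphi_\theta\le J_\theta e^{\kappa J_\theta^*}$, we see that $\Phi=E(\Phi_\theta)$ satisfies

$$
\int\Phi\le I_n:=E\Big(1_{\{\theta>0\}}(1-\theta^2)^{-\kappa/2}\big(\arcsin^2\theta+J^*_\theta/\kappa\big)\Big).
$$

This is finite for every $n\ge2$, because $\kappa<n-1$.

Now let $M(w)=\int\Phi(\ln\ell-w)\,\nu(d\ell)$. It is positive, and

$$
\int M\le I_n,\qquad M(w-z)\ge e^{-\kappa z}M(w)\quad\text{for }z\ge0.\tag{16}
$$

In particular, $M$ is finite everywhere. Put $G(x)=\int_{\ln a}^{\ln x}dv/M(v)$ for $x\in[a,R]$, and extend $G$ as a constant on each side of this interval.

Whichever point is accepted, a generation starting at distance $e^w$ decreases $G$ by at most

$$
\int_0^{J_\theta(\ln\ell-w)}\frac{dz}{M(w-z)}\le\frac{\varphi_\theta(\ln\ell-w)}{M(w)} .
$$

The right side has expectation at most 1. We may assume $T<\infty$ a.s. Additive drift, the Cauchy–Schwarz inequality and (16) give

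$$
E(T)\ge G(R)=\int_{\ln a}^{\ln R}\frac{dv}{M(v)}\ge\frac{L^2}{I_n}.
$$

It remains to estimate $C_n=1/I_n$. Both $\arcsin^2\theta$ and $2J_\theta^*$ are at most $\theta^2/(1-\theta^2)$, and $\theta^2$ has the Beta$(\frac12,k)$ distribution. So, for large $n$, Stirling's formula gives

$$
I_n\le\frac12\left(1+\frac1{2\kappa}\right)\frac{B(\frac32,\,k-1-\frac\kappa2)}{B(\frac12,\,k)}=\frac{1+O(n^{-1/2})}{2n}.\qquad\square
$$

The bound is attained by a log-uniform length, the scale-invariant choice used in [16], over a range suited to the dimension.

**Theorem 6.** Let $n\ge2$ and $L=\ln(R/a)>2$. Put $u_1=1/(L\sqrt n)$ and $u_2=\sqrt{12L/n}$, and let $\ln\ell$ be uniform on $[\ln(au_1),\ln(Ru_2)]$. Then the (1+1)-ES on the sphere function satisfies

$$
E(T)\le\frac{2n\,(L+\frac12)\,\Lambda}{1-2/L},\qquad\text{where }\ \Lambda=L+\tfrac32\ln L+\tfrac12\ln12 .
$$

**Proof.** At a distance $x\in[a,R]$, the ratio $u=\ell/x$ has density $1/(\Lambda u)$ on an interval containing $[u_1,u_2]$. Let $q=(2\theta u-u^2)_+\le1$. The logarithm of the distance decreases by $J=-\frac12\ln(1-q)$, so $\min\{J,\frac12\}\ge q/2$.

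We have $\int_0^\infty(q/2)\,du/u=\theta_+^2$. The part of this integral below $u_1$ is at most $u_1\theta_+$. The part above $u_2$ is at most $\theta_+^21_{\{2\theta>u_2\}}\le4\theta_+^4/u_2^2$. The required moments are

$$
E(\theta_+^2)=\frac1{2n},\qquad E(\theta_+)\le\frac1{2\sqrt n},\qquad E(\theta_+^4)\le\frac3{2n^2}.
$$

They give

$$
E\big(\min\{J,\tfrac12\}\big)\ge\frac1\Lambda\left(\frac1{2n}-\frac1{2nL}-\frac1{2nL}\right)=\frac{1-2/L}{2n\Lambda}.
$$

The truncated decreases sum to at most $L+\frac12$ up to time $T$. Additive drift completes the proof. $\square$

Theorems 5 and 6 together show that, on the sphere function,

$$
\inf_\nu E(T)=(2+o(1))\,n\ln^2(R/a)
$$

whenever $n\to\infty$ and $R/a\to\infty$, at any relative speed. They also give the order $\Theta(nL^2)$ uniformly for $n\ge2$ and $L\ge3$. Compared with the time $\Theta(nL)$ of the 1/5-rule [3], the best fixed isotropic mutation thus loses a factor of order $L$.

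## 5 Conclusion

We have determined the asymptotic expected running time of the (1+1)-ES on the sphere function for fixed isotropic log-concave mutations. For uniform and Gaussian mutation of constant step size, this turns the exponential lower bounds of [10] into explicit equivalents with limit laws. We have also shown that the best fixed isotropic mutation needs $(2+o(1))n\ln^2(R/a)$ generations as $n$ and $R/a$ grow.

All of these results use isotropy. We do not know whether a lower bound of order $n\ln^2(R/a)$ holds for every fixed anisotropic mutation when the starting direction is random.

## References

1. Agapie, A., Agapie, M., Rudolph, G., Zbaganu, G.: Convergence of evolutionary algorithms on the $n$-dimensional continuous space. *IEEE Trans. Cybern.* **43**(5), 1462–1472 (2013)
2. Agapie, A., Solomon, O., Bădin, L.: Theory of (1+1) ES on SPHERE revisited. *IEEE Trans. Evol. Comput.* **27** (2023)
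3. Akimoto, Y., Auger, A., Glasmachers, T.: Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In: GECCO 2018. arXiv:1802.03209
4. Bobkov, S.G.: Spectral gap and concentration for some spherically symmetric probability measures. In: *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1807, pp. 37–43. Springer (2003)
5. Bulger, D.W., Wood, G.R.: Hesitant adaptive search for global optimisation. *Math. Program.* **81**, 89–102 (1998)
6. Dietzfelbinger, M., Rowe, J.E., Wegener, I., Woelfel, P.: Tight bounds for blind search on the integers and the reals. *Combin. Probab. Comput.* **19**, 711–728 (2010)
7. He, J., Yao, X.: A study of drift analysis for estimating computation time of evolutionary algorithms. *Nat. Comput.* **3**(1), 21–35 (2004)
8. Hwang, H.-K., Witt, C.: Sharp bounds on the runtime of the (1+1) EA via drift analysis and analytic combinatorial tools. arXiv:1906.09047 (2019)
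9. Jägersküpper, J.: Algorithmic analysis of a basic evolutionary algorithm for continuous optimization. *Theor. Comput. Sci.* **379**(3), 329–347 (2007)
10. Jiang, W., Qian, C., Tang, K.: Improved running time analysis of the (1+1)-ES on the sphere function. In: ICIC 2018, LNCS. Springer (2018)
11. Johannsen, D.: *Random Combinatorial Structures and Randomized Search Heuristics*. Ph.D. thesis, Universität des Saarlandes (2010)
12. Mitavskiy, B., Rowe, J.E., Cannings, C.: Theoretical analysis of local search strategies to optimize network communication subject to preserving the total number of links. *Int. J. Intell. Comput. Cybern.* **2**(2), 243–284 (2009)
13. Morinaga, D., Fukuchi, K., Sakuma, J., Akimoto, Y.: Convergence rate of the (1+1)-evolution strategy on locally strongly convex functions with Lipschitz continuous gradient. arXiv:2209.12467 (2022)
14. Nekrutkin, V.V., Tikhomirov, A.S.: Speed of convergence as a function of given accuracy for random search methods. *Acta Appl. Math.* **33**, 89–108 (1993)
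15. Prékopa, A.: On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343 (1973)
16. Rowe, J.E., Hidović, D.: An evolution strategy using a continuous version of the Gray-code neighbourhood distribution. In: GECCO 2004, LNCS, vol. 3102, pp. 725–736. Springer (2004)
17. Tikhomirov, A.S.: Lower bounds on the convergence rate of the Markov symmetric random search. *Comput. Math. Math. Phys.* **51**(9), 1524–1538 (2011)
18. Zabinsky, Z.B., Smith, R.L.: Pure adaptive search in global optimization. *Math. Program.* **53**, 323–338 (1992)
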